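\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\title{Linear Programming to Componentwise Accuracy in Nearly Linear Time via Homogeneous Self-Dual Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing and covering problems can be solved to relative accuracy $\eps$ in nearly linear time, whereas first-order guarantees for general linear programs (LPs) depend polynomially on condition numbers or on the scaling of the data. We remove this dependence for every LP in nonnegative variables, with coefficients of arbitrary sign. For an LP of size $S$, our deterministic algorithm uses $\widetilde O(S\eps^{-1}\log(1/\eta))$ operations and always returns a primal-dual pair, a Farkas certificate, or an improving ray. Each primal constraint is violated by at most $\eta$ plus $\eps$ times the magnitude of its own terms, and each dual constraint by at most $\eta$. The algorithm follows a flow on the homogeneous self-dual embedding along which every coordinate increases, and integrates it with a separate clock for each coordinate. As consequences, infeasibility is certified at a rate governed by the componentwise distance to feasibility, and a zero-sum extensive-form game with $S$ nodes and depth $D$ is solved to accuracy $\delta$ in $\widetilde O(SD/\delta)$ operations. We also give a synchronous method that needs $\sqrt{m+n}/\eps$ matrix-vector products on an $m\times n$ instance, up to logarithmic factors. The factor $\sqrt{m+n}$ cannot be made polylogarithmic unless $\mathsf{EXP}=\mathsf{PSPACE}$.
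\end{abstract}

\section{Introduction}

First-order methods such as the primal-dual hybrid gradient method (PDHG) now solve linear programs (LPs) that are too large to factorize~\cite{pdlp}. One iteration takes time linear in the size of the instance. The known bounds on the number of iterations, however, grow polynomially with a Hoffman constant, a circuit imbalance, or the norm of a solution~\cite{restarts,chtv}. These quantities can be exponentially large, and they change when a row or column is expressed in different units.

Lu and Tang~\cite{hpdlp} recently developed H-PDLP, which applies a generalized PDHG method to a homogeneous self-dual (HSD) embedding so that one iteration treats optimal, infeasible, and unbounded instances. They prove linear convergence to a nonzero solution of the embedding. The rate involves a Hoffman constant of the whole embedding, and, as they point out, the limit need not reveal the status of the LP. Their experiments expose a further difficulty. Without presolve, 41 of their 334 infeasible or unbounded instances pass the usual optimality test at tolerance $10^{-4}$. That test compares the norm of a residual with the norm of the data, so it can accept a point that grossly violates a constraint with small coefficients.

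The classical remedy in numerical linear algebra is the componentwise backward error of Oettli and Prager~\cite{op}. For the system $Ax\ge b$, $x\ge0$, it asks that
\begin{equation}\label{eq:op}
Ax-b\ge-\eps\,(|A|x+|b|).
\end{equation}
Equivalently, $x$ becomes feasible once each coefficient is changed by a fraction at most $\eps$ of itself. The test is invariant under row and column scaling. For packing and covering constraints it is the familiar $(1+O(\eps))$-approximation, which width-independent algorithms attain in nearly linear time~\cite{ln,young14,ao}. Those algorithms rely on special sign patterns. We show that homogenization makes any restriction on the sign pattern unnecessary.

Three obstacles must be overcome.
(1) The tolerance in \eqref{eq:op} depends on the unknown solution, so the appropriate scaling has to be found during the solve.
(2) A nonzero solution of the embedding may be inconclusive.
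(3) Different coordinates may reach their proper scales one after another, so a step size shared by all coordinates wastes work.

Our results are as follows. Here $S$ is the number of rows, columns, and nonzeros, and $\eta$ is an additional absolute tolerance.
\begin{enumerate}
\item We solve every LP in nonnegative variables to componentwise accuracy $\eps$ in $\widetilde O(S\eps^{-1}\log(1/\eta))$ operations (Theorem~\ref{thm:main}). The output is always conclusive, and the dual constraints hold to the absolute tolerance $\eta$ alone. No feasibility, boundedness, or conditioning assumption is made.

\item We compute a Farkas certificate with residual $\eta$ in $\widetilde O(S\rho^{-1}\log(1/\eta))$ operations whenever infeasibility survives relative changes of size $\rho$ in the coefficients and absolute changes of size $\eta$ in the right-hand side (Corollary~\ref{cor:infeas}).

\item We compute $\delta$-equilibria of zero-sum extensive-form games of depth $D$ in time nearly linear in the size of the game tree and in $D/\delta$ (Corollary~\ref{cor:games}).

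\item We obtain the guarantee of item~1 from $\sqrt{m+n}/\eps$ matrix-vector products, up to logarithmic factors (Theorem~\ref{thm:sync}). Parallel time polynomial in $1/\eps$ and $\log(S/\eta)$ would imply $\mathsf{EXP}=\mathsf{PSPACE}$ (Proposition~\ref{prop:hard}).
\end{enumerate}

Our aim is to determine what can be guaranteed in the worst case. The logarithmic factors in Theorem~\ref{thm:main} are large, and we make no claim about practical performance.

\subsection{Related literature}

\paragraph{Homogeneous embeddings and infeasibility detection.}
The HSD embedding rests on Tucker's theorem for skew-symmetric matrices~\cite{tucker}. It was made algorithmic in~\cite{ytm} and combined with first-order methods in~\cite{scs,hpdlp}. For PDHG on the original LP, certificates converge linearly after an initial phase~\cite{adll,halpern}. Epelman and Freund~\cite{ef} decide conic feasibility in a number of elementary steps polynomial in a normwise condition number. Cole et al.~\cite{chtv} obtain a rate polynomial in the dimension and the circuit imbalance of $A$. Our bound contains no condition number.

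\paragraph{Width-independent algorithms.}
This line of work began with Luby and Nisan~\cite{ln}. Pure packing LPs can be solved with $\widetilde O(S/\eps)$ work by a randomized method~\cite{ao}, and recently by a deterministic parallel method that also treats covering~\cite{dk}. Young~\cite{young01,young14} treats mixed packing and covering constraints and facility location, with work $\widetilde O(S/\eps^2)$. Boob et al.~\cite{bsw} obtain the rate $1/\eps$ for mixed problems at the price of a factor equal to the largest number of nonzeros in a row. To our knowledge, no nearly linear bound was known for general sign patterns, even for constant $\eps$. From Young's work we take the idea of only increasing variables and charging the work to their growth.

\paragraph{Game dynamics and their simulation.}
Our flow is related to the dynamics of Brown and von Neumann~\cite{bvn} for symmetric games. The cancellation of an exponential potential by skew-symmetry appears in Grigoriadis and Khachiyan~\cite{gk} and, for packing and covering, in~\cite{ky}. We normalize each constraint by its own current magnitude and add a drift that forces a conclusive outcome. The integrator follows the pattern of multirate and quantized-state methods~\cite{gw,kofman}. Its analysis uses the decay of influence with graph distance, which is also exploited in the simulation of lattice Hamiltonians~\cite{hhkl}.

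\section{Preliminaries}

This section fixes the notation (Section~\ref{sec:notation}) and defines the outcomes that our algorithms return (Section~\ref{sec:lp}).

\subsection{Notation}\label{sec:notation}

Absolute values of vectors and matrices, and inequalities between them, are entrywise. The all-ones vector is $\one$, and $\nnz(A)$ counts the nonzeros of $A$. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$ on real numbers. In a running time, $\widetilde O(X)$ means $O(X\log^{O(1)}X)$.

\subsection{Linear programming and componentwise termination criteria}\label{sec:lp}

We consider the primal-dual pair
\begin{equation}\label{eq:lp}
\min\{c^\top x: Ax\ge b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c,\ y\ge0\},
\end{equation}
where $A\in\mathbb R^{m\times n}$, and we set $S:=m+n+\nnz(A)$. All entries of $A,b,c$ are assumed to lie in $[-1,1]$. For data of magnitude $W>1$, dividing by $W$ amounts to replacing $\eta$ by $\eta/W$ below.

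Equalities, two-sided constraints, and variable bounds are represented by one row for each finite side. A variable of unrestricted sign must first be shifted or split. The guarantee then refers to the transformed LP, and it can be weak if both parts of a split variable are large.

For $\eps\in(0,1]$, define
\[
A_\eps:=A+\eps|A|,\qquad b_\eps:=b-\eps|b|,\qquad c_\eps:=c-\eps|c|.
\]
Thus \eqref{eq:op} reads $A_\eps x\ge b_\eps$. For $\eta\in(0,1/2]$, an \emph{$(\eps,\eta)$-outcome} is one of the following:
\begin{align}
&x,y\ge0&&\text{with}&& A_\eps x\ge b_\eps-\eta\one,\quad A^\top y\le c+\eta\one,\quad c_\eps^\top x\le b^\top y+\eta;\tag{O}\label{O}\\
&y\ge0&&\text{with}&& A^\top y\le\eta\one,\quad b^\top y=1;\tag{P}\label{P}\\
&x\ge0&&\text{with}&& A_\eps x\ge-\eta\one,\quad c_\eps^\top x=-1.\tag{D}\label{D}
\end{align}
Up to $\eta$, outcome \eqref{O} is a feasible point of an entrywise $\eps$-perturbation of the LP, together with a proof that its perturbed cost does not exceed the optimal value of the original LP. Outcome \eqref{P} is the primal infeasibility test of~\cite{hpdlp}, on the unperturbed data, with tolerance $\eta$. Outcome \eqref{D} is the corresponding dual infeasibility test on the perturbed data. Rescaling rows or columns affects only the terms in $\eta$.

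\section{A Componentwise Homogeneous Self-Dual Formulation}

We first reduce the computation of an outcome to a problem about skew-symmetric matrices (Section~\ref{sec:char}). We then transform that problem so that neighborhoods in its sparsity graph are small (Section~\ref{sec:spread}).

\subsection{Solution characterization}\label{sec:char}

Throughout, $Q\in\mathbb R^{N\times N}$ is skew-symmetric with entries in $[-1,1]$, $\alpha\in(0,1/3]$, and $T\ge1$. Tucker's theorem provides $z\ge0$ with $Qz\ge0$ and $z+Qz>0$. We use a quantitative relaxation. A vector $z\ge0$ is an \emph{$(\alpha,T)$-solution} for $Q$ if
\begin{equation}\label{eq:sol}
Qz+\alpha|Q|z\ge-\one,\qquad z+|Q|z\ge T\one.
\end{equation}
The second condition involves $|Q|z$ rather than the slack $Qz$. The next proposition shows that it nevertheless excludes inconclusive solutions, provided the LP is relaxed slightly before it is embedded.

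\begin{prop}\label{prop:embed}
Let $(\tilde A,\tilde b,\tilde c):=(A_{\eps/2},b_{\eps/2},c_{\eps/2})$ and
\[
Q:=\frac12\begin{bmatrix}0&-\tilde c^\top&\tilde b^\top\\ \tilde c&0&-\tilde A^\top\\ -\tilde b&\tilde A&0\end{bmatrix},\qquad \alpha:=\frac\eps6,\qquad T:=\frac{60}{\eps\eta^2}.
\]
Every $(\alpha,T)$-solution $z=(\tau,x,y)$ for $Q$ yields an $(\eps,\eta)$-outcome in $O(m+n)$ operations.
\end{prop}

\begin{proof}
Each relaxed coefficient has at most $3/2$ times the magnitude of the original one, and $3\alpha/2=\eps/4$. Put $g:=|b|^\top y+|c|^\top x$. The first condition in \eqref{eq:sol} gives
\begin{align*}
A_\eps x-b_\eps\tau&=\tilde Ax-\tilde b\tau+\tfrac\eps2(|A|x+|b|\tau)\ge-2\one,\\
c\tau-A^\top y&=\tilde c\tau-\tilde A^\top y+\tfrac\eps2(|c|\tau+|A|^\top y)\ge-2\one,\\
\kappa:=b^\top y-c_\eps^\top x&=\tilde b^\top y-\tilde c^\top x+\tfrac\eps2g\ge\tfrac\eps4g-2.
\end{align*}
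If $\tau\ge2/\eta$, then $(x,y)/\tau$ satisfies \eqref{O}.

Otherwise, the first two inequalities give $A_\eps x\ge-(6/\eta)\one$ and $A^\top y\le(6/\eta)\one$. The second condition in \eqref{eq:sol} gives $\tau+g\ge T$, so
\[
\kappa\ge\tfrac\eps4(T-2/\eta)-2\ge12/\eta^2.
\]
Hence $b^\top y\ge6/\eta^2$ or $-c_\eps^\top x\ge6/\eta^2$. Normalizing $y$ in the first case gives \eqref{P}, and normalizing $x$ in the second gives \eqref{D}.
\end{proof}

\subsection{Reduction to small neighborhoods}\label{sec:spread}

The graph of $Q$ has an arc $i\to j$ of weight $Q_{ji}$ whenever $Q_{ji}>0$. Degrees and distances ignore orientation, and $B(j,r)$ is the set of vertices within distance $r$ of $j$. For an integer $K\ge2$, we call $Q$ \emph{$K$-spread} if all degrees are at most $4$ and distinct vertices of degree greater than $2$ are at distance at least $2K$. A ball $B(j,K+1)$ then contains at most two such vertices, and hence has $O(K)$ vertices.

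\begin{lem}\label{lem:spread}
Given $Q$ and $K\ge2$, one can construct a $K$-spread matrix $Q'$ of order $N'=O(N+K\nnz(Q))$, in $O(N')$ operations, with the following property. Let
\[
H:=\lceil\log_2N\rceil+1,\qquad E:=2KHN',\qquad \alpha':=\frac{\alpha}{5KH},\qquad T':=60ET.
\]
If $z$ is an $(\alpha',T')$-solution for $Q'$, then the restriction of $z/(10E)$ to the original vertices is an $(\alpha,T)$-solution for $Q$.
\end{lem}

\begin{proof}
For each vertex $j$ with outgoing arcs, build a balanced binary \emph{out-tree} rooted at $j$, of depth between $1$ and $H$, with one leaf for each outgoing arc. Direct it away from $j$. Build an \emph{in-tree} for the incoming arcs in the same way, directed toward $j$. Replace every tree edge by a directed path of $2K$ arcs of weight $1$. Finally, replace each original arc $i\to j$ by an arc of the same weight from its leaf $t_{ij}$ in the out-tree of $i$ to its leaf $h_{ij}$ in the in-tree of $j$. This graph defines a $K$-spread skew-symmetric matrix $Q'$ of the stated order.

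Write $\In(j):=\sum_{i\to j}Q_{ji}z_i$ and $\Out(j):=\sum_{j\to k}Q_{kj}z_k$, so that $(Qz)_j=\In(j)-\Out(j)$. Define $\In'$ and $\Out'$ likewise for $Q'$. With $\theta:=(1+\alpha')/(1-\alpha')$, every vertex $e$ of the new graph satisfies
\begin{equation}\label{eq:local}
\Out'(e)\le\theta\In'(e)+2.
\end{equation}
For an original vertex $j$, consider the six numbers
\[
a_1=\Out(j),\quad a_2=\sum_{j\to k}Q_{kj}z_{h_{jk}},\quad a_3=\Out'(j),\quad a_4=\In'(j),\quad a_5=\sum_{i\to j}Q_{ji}z_{t_{ij}},\quad a_6=\In(j).
\]
We bound each by the next. Put $\Theta:=\theta^{KH}$, and call a tree vertex odd or even according to its distance from the root.

An odd vertex lies on a path between two even vertices, and \eqref{eq:local} bounds the value of its successor by $\theta$ times the value of its predecessor, plus $2$. Chaining these bounds between a root and a leaf gives $z_k\le\Theta(z_{h_{jk}}+2KH)$ and $z_{t_{ij}}\le\Theta(z_i+2KH)$. Therefore $a_1\le\Theta(a_2+E)$ and $a_5\le\Theta(a_6+E)$.

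At an even nonroot vertex of the out-tree of $j$, \eqref{eq:local} bounds the sum of the values of its children by $\theta$ times the value of its parent, plus $2$. At the leaf $t_{jk}$, that sum is replaced by $Q_{kj}z_{h_{jk}}$. Induction from the leaves gives $a_2\le\Theta(a_3+2N')\le\Theta(a_3+E)$. In the in-tree, parent and children exchange roles, and the same induction gives $a_4\le\Theta(a_5+E)$. At $j$ itself, \eqref{eq:local} gives $a_3\le\theta(a_4+E)$.

The function $s\mapsto\log\frac{1+s}{1-s}$ is convex on $[0,1)$ and vanishes at $0$, so $\theta\Theta^4\le\frac{1+\alpha}{1-\alpha}\le2$. Combining the five bounds yields
\[
(1-\alpha)a_1\le(1+\alpha)a_6+10E,\qquad a_3+a_4\le4a_6+20E.
\]
After division by $10E$, the first inequality is the first condition in \eqref{eq:sol}. Since $z_j+a_3+a_4\ge T'$, the second gives $z_j+a_6\ge(T'-20E)/4\ge10ET$, which implies the second condition.
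\end{proof}

\section{A Nearly Linear Time Method for the HSD Formulation}

We define a flow that reaches an $(\alpha,T)$-solution (Section~\ref{sec:flow}), integrate it locally (Section~\ref{sec:integrate}), and count the operations (Section~\ref{sec:count}). The parameters are
\begin{equation}\label{eq:params}
M:=\Bigl(\frac{50N\log(3T)}{\alpha}\Bigr)^2,\qquad p:=\frac{\log M}{\alpha},\qquad \gamma:=\frac1{2M},\qquad L:=\log(5NMT^2).
\end{equation}

\subsection{The growth flow}\label{sec:flow}

In the embedding, a ratio $x_j/\tau$ can be lowered by increasing $\tau$. This allows a method in which no coordinate ever decreases. Define
\begin{equation}\label{eq:F}
d_j(z):=1+(|Q|z)_j,\qquad v_j(z):=\frac{(Qz)_j}{d_j(z)},\qquad F_j(z):=\frac{1+e^{-pv_j(z)}}{d_j(z)}.
\end{equation}
For $z\ge0$, the number $d_j$ is the magnitude of constraint $j$ and $v_j\in(-1,1)$ is its relative slack. We follow $\dot z=F(z)$ from the origin. The exponential term keeps the relative violations small, and the constant term forces each product $z_jd_j$ to grow.

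A \emph{$\gamma$-trajectory} is a continuous, piecewise smooth curve with $z(0)=0$ whose velocity $u:=\dot z$ satisfies $|u-F(z)|\le\gamma F(z)$.

\begin{prop}\label{prop:flow}
Along a $\gamma$-trajectory on $[0,t_1]$ with $t_1\le2T^2$, every $\log d_j$ is at most $L$. If $t_1=2T^2$, then $z(t_1)$ is an $(\alpha,T)$-solution.
\end{prop}

\begin{proof}
Let $\Psi:=\sum_je^{-pv_j}$ and $\lambda_j:=(|Q|u)_j/d_j=\frac{d}{dt}\log d_j\ge0$. Initially $1+\Psi=1+N<M$. Consider an initial interval on which $1+\Psi\le M$. There $u_j\le2M$, so $z_j\le4MT^2$ and $\log d_j\le L$.

We have $\dot v_j=(Qu)_j/d_j-v_j\lambda_j$ and $e^{-pv_j}/d_j=F_j-1/d_j$. Hence
\[
\dot\Psi=-pF^\top Qu+p\sum_j\frac{(Qu)_j}{d_j}+\sum_jpv_je^{-pv_j}\lambda_j.
\]
Skew-symmetry gives $F^\top Qu=F^\top Q(u-F)$. Since $|u-F|\le2\gamma u=u/M$,
\[
|F^\top Qu|\le\frac1M\sum_j(1+e^{-pv_j})\lambda_j\le\sum_j\lambda_j.
\]
Also $(Qu)_j/d_j\le\lambda_j$, and $se^{-s}\le1$ for all real $s$. Thus $\dot\Psi\le3p\sum_j\lambda_j$, and integration gives
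\[
1+\Psi\le1+N+3pNL\le5pNL.
\]
Now $L\le2\log(3T)+2\log M\le4\log(3T)\log M$ and $\log^2M\le2.2\sqrt M$. Therefore $5pNL\le0.4\sqrt M\log^2M<M$. By continuity, $1+\Psi<M$ on all of $[0,t_1]$, which proves the bound on $d_j$.

It also follows that $v_j\ge-(\log M)/p=-\alpha$, so $Qz+\alpha|Q|z\ge-\alpha\one$. Finally, $u_j\ge1/(2d_j)$ and $d_j$ is nondecreasing, so $z_jd_j\ge T^2$ at time $2T^2$. Then $z_j+d_j\ge2T$, and hence $z_j+(|Q|z)_j\ge T$.
\end{proof}

The velocity $F_j$ changes appreciably only when $d_j$ grows by a factor $1+\Omega(1/p)$, and by Proposition~\ref{prop:flow} this happens $O(pL)$ times. We need this stability for complex arguments, to which the formulas \eqref{eq:F} extend directly.

\begin{lem}\label{lem:stable}
Let $z\ge0$, $z'\in\mathbb C^N$, and $\Delta:=(|Q|\,|z'-z|)_j/d_j(z)$. If $p\Delta\le1/20$, then $F_j$ is holomorphic near $z'$ and
\[
|F_j(z')-F_j(z)|\le4p\Delta\,F_j(z).
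\]
\end{lem}

\begin{proof}
Write $d_j(z')=d_j(z)(1+a)$ and $v_j(z')=(v_j(z)+a')/(1+a)$, where $|a|,|a'|\le\Delta\le1/20$. Then $d_j(z')\ne0$ and $|v_j(z')-v_j(z)|\le2\Delta/(1-\Delta)$. Consequently $r:=e^{-p(v_j(z')-v_j(z))}-1$ satisfies $|r|\le2.5p\Delta$. For some $s\in[0,1]$ we have $F_j(z')/F_j(z)=(1+sr)/(1+a)$. This ratio differs from $1$ by at most $(2.5p\Delta+\Delta)/(1-\Delta)\le4p\Delta$.
\end{proof}

\subsection{Local integration}\label{sec:integrate}

Assume that $Q$ is $K$-spread with $4^{-K}\le\gamma$, and put $\sigma:=1/(200p)$. Each vertex $j$ stores a polynomial $u_j(t)$, which is its current velocity, and the corresponding antiderivative $z_j(t)$. It also stores two numbers $f_j,\bar d_j$ and a clock that runs at rate
\[
\bar\lambda_j:=\frac1{\bar d_j}\sum_k|Q_{jk}|f_k.
\]
The algorithm uses two procedures.

\paragraph{Refresh of vertex $j$ at time $t_0$.}
Consider the local equation
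\begin{equation}\label{eq:localode}
w(t_0)=z(t_0),\qquad \dot w_i=\begin{cases}F_i(w),&i\in B(j,K),\\0,&\text{otherwise.}\end{cases}
\end{equation}
From time $t_0$ on, let $u_j$ be the Taylor polynomial of degree $K$ of $t\mapsto F_j(w(t))$ at $t_0$.

\paragraph{Tick of vertex $i$.}
Set $f_i:=F_i(z)$ and $\bar d_i:=d_i(z)$, reset the clock of $i$ to zero, and refresh every vertex of $B(i,K+1)$.

\medskip
At time $0$, we set $z=0$ and every vertex ticks. Afterwards, a vertex ticks whenever its clock reaches $\sigma$. Ticks are processed in chronological order until time $2T^2$.

\begin{prop}\label{prop:integrate}
The algorithm produces a $\gamma$-trajectory on $[0,2T^2]$ in $O(NpLK^4)$ operations.
\end{prop}

\begin{proof}
We show that, for all $j$ and at all times,
\begin{equation}\label{eq:inv}
|u_j-F_j(z)|\le\gamma F_j(z),\qquad |F_j(z)-f_j|\le f_j/5.
\end{equation}
All quantities are continuous between ticks, and a tick either leaves a left-hand side unchanged or resets it to zero. It therefore suffices to assume \eqref{eq:inv} on $[0,t]$, bound the number of ticks in that interval, and prove that both inequalities are strict at $t$. Under this assumption, $\frac34f_k\le u_k\le\frac54f_k$ for all $k$.

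\emph{Growth between ticks.}
Let $z^{(i)}$ be the state at the latest tick of $i$. Until its next tick,
\begin{equation}\label{eq:drift}
\bigl(|Q|(z-z^{(i)})\bigr)_i\le\tfrac54\sigma\bar d_i.
\end{equation}
Lemma~\ref{lem:stable} gives $|F_i(z)-f_i|\le f_i/40$, so the second inequality in \eqref{eq:inv} is strict. The lower bound on $u$ shows that $d_i$ grows by a factor of at least $1+3\sigma/4$ between consecutive ticks of $i$. By Proposition~\ref{prop:flow}, each vertex ticks $O(pL)$ times.

\emph{Truncation error.}
Fix $j$, let $t_0$ be its latest refresh, and put $h:=t-t_0$ and $B:=B(j,K)$. We may assume $h>0$. No vertex of $B(j,K+1)$ has ticked since $t_0$. Hence the values $f_k$ on that ball and the rates $\bar\lambda_i$ on $B$ have stayed constant, and
\begin{equation}\label{eq:short}
h\bar\lambda_i\le\sigma\qquad(i\in B).
\end{equation}
Consider the complex polydisc defined by $|w_i-z_i(t_0)|\le8hf_i$ for $i\in B$, with the other coordinates fixed at $z_i(t_0)$. By \eqref{eq:drift} and \eqref{eq:short}, its points satisfy $(|Q|\,|w-z^{(i)}|)_i\le10\sigma\bar d_i$ for $i\in B$. By Lemma~\ref{lem:stable}, each such $F_i$ is holomorphic on the polydisc and bounded by $\frac65f_i$.

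Cauchy's existence theorem now shows that the solution of \eqref{eq:localode} is holomorphic, and stays in the polydisc, for complex times within distance $4h$ of $t_0$. Cauchy's coefficient estimates give
\begin{equation}\label{eq:taylor}
|u_j(t)-F_j(w(t))|\le\tfrac65f_j\sum_{r>K}4^{-r}\le\tfrac25\gamma f_j.
\end{equation}

\emph{Localization error.}
For $k\in B(j,K+1)$, let $e_k:=\sup_{[t_0,t]}|u_k-\dot w_k|/f_k$, and let $E_r$ be the largest $e_k$ on $B(j,r)$. At real times $0\le\dot w_k\le\frac65f_k$, so $E_{K+1}\le2$. Take $i\in B(j,r)$ with $r\le K$. On $[t_0,t]$, inequality \eqref{eq:short} and $d_i(z)\ge\bar d_i$ give
\[
(|Q|\,|w-z|)_i/d_i(z)\le h\bar\lambda_iE_{r+1}\le\sigma E_{r+1}.
\]
Lemma~\ref{lem:stable} therefore yields
\begin{equation}\label{eq:contract}
|F_i(w)-F_i(z)|\le4p\sigma E_{r+1}\cdot\tfrac65f_i\le\tfrac1{40}E_{r+1}f_i.
\end{equation}
Together with \eqref{eq:inv}, this gives $E_r\le\frac65\gamma+E_{r+1}/40$. Hence $E_1\le\frac54\gamma+2\cdot40^{-K}\le4\gamma$. Adding \eqref{eq:taylor} to the case $i=j$, $r=0$ of \eqref{eq:contract}, we obtain
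\[
|u_j(t)-F_j(z(t))|\le\bigl(\tfrac25+\tfrac1{10}\bigr)\gamma f_j\le\tfrac58\gamma F_j(z(t)).
\]
Thus the first inequality in \eqref{eq:inv} is also strict.

\emph{Cost.}
A refresh evaluates $O(K)$ stored polynomials and computes $O(K)$ Taylor coefficients for each of $O(K)$ variables. The usual recurrences for quotients and exponentials of power series take $O(K)$ operations per coefficient. A refresh therefore costs $O(K^3)$, and the refreshes of one tick cost $O(K^4)$. A tick changes the clock rates of at most five vertices. The clocks are piecewise linear, so the next tick times are explicit and can be kept in a heap at cost $O(\log N)=O(K)$ per tick. There are $O(NpL)$ ticks in total.
\end{proof}

\subsection{Complexity of the method}\label{sec:count}

Combining the two reductions with Propositions~\ref{prop:flow} and~\ref{prop:integrate} gives the main result.

\begin{thm}[Nearly linear time]\label{thm:main}
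There is a deterministic algorithm that, for every LP \eqref{eq:lp}, every $\eps\in(0,1]$, and every $\eta\in(0,1/2]$, returns an $(\eps,\eta)$-outcome in
\[
O\Bigl(\frac S\eps\,\Lambda^8\Bigl(\Lambda+\log\frac1\eta\Bigr)\Bigr)=\widetilde O\Bigl(\frac S\eps\log\frac1\eta\Bigr)
\]
operations, where $\Lambda:=\log\bigl(3S\eps^{-1}\log(3/\eta)\bigr)$.
\end{thm}

\begin{proof}
Take $Q,\alpha,T$ from Proposition~\ref{prop:embed}, so that $N+\nnz(Q)=O(S)$. Let $X:=N\log(3T)/\alpha$, and apply Lemma~\ref{lem:spread} with $K:=\lceil C\log X\rceil=O(\Lambda)$. Denote by $M',p',\gamma',L'$ the parameters \eqref{eq:params} for $(Q',\alpha',T')$.

We have $M'\le(KX)^{O(1)}$ with an absolute exponent. Hence $4^{-K}\le\gamma'$ for a sufficiently large absolute constant $C$. Moreover,
\[
N'=O(KS),\qquad p'=O(K^3/\eps),\qquad L'=O(\Lambda+\log(1/\eta)).
\]
Propositions~\ref{prop:flow} and~\ref{prop:integrate} produce an $(\alpha',T')$-solution for $Q'$ in $O(N'p'L'K^4)$ operations. Lemma~\ref{lem:spread} and Proposition~\ref{prop:embed} turn it into an outcome.
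\end{proof}

\section{Consequences}

We specialize Theorem~\ref{thm:main} to infeasible and feasible LPs (Section~\ref{sec:status}), and then to games, where componentwise accuracy gives a forward error bound (Section~\ref{sec:games}).

\subsection{Infeasible and feasible LPs}\label{sec:status}

\begin{cor}\label{cor:infeas}
Suppose that $A_\rho x\ge b_\rho-\eta\one$ has no solution $x\ge0$, for some unknown $\rho\in(0,1]$. Then a certificate \eqref{P} can be computed in $\widetilde O(S\rho^{-1}\log(1/\eta))$ operations.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $c=0$ and $\eps=1,\frac12,\frac14,\dots$ until \eqref{P} is returned. Outcome \eqref{D} is impossible, and so is \eqref{O} once $\eps\le\rho$. The costs grow geometrically.
\end{proof}

As $\eta\to0$, the supremum of the admissible $\rho$ tends to the componentwise relative distance to feasibility. This distance is invariant under row and column scaling, and it cannot decrease when constraints are added. The rate is thus determined by the most robustly infeasible subsystem, however ill-conditioned the rest of the LP may be. If the variable bounds imply $\|x\|_1\le R$ and $\eta R<1$, then \eqref{P} proves infeasibility exactly, since a feasible $x$ would satisfy $1\le y^\top Ax\le\eta R$.

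\begin{cor}\label{cor:opt}
Let $R\ge1$ and $\eps\le1/2$. Suppose that the LP has a feasible point with $\|x\|_1\le R$, and let $x^\star$ minimize the cost among such points. In $\widetilde O(S\eps^{-1}\log(R/\eta))$ operations one can compute $x\ge0$ with
\[
Ax-b\ge-\eps(|A|x+|b|)-\eta\one,\qquad c^\top x\le c^\top x^\star+\eps|c|^\top x+\eta.
\]
\end{cor}

\begin{proof}
Append the row $-\one^\top x/R\ge-1$ and apply Theorem~\ref{thm:main} with tolerance $\eta':=\eta/(4R)$. The existence of $x^\star$ excludes \eqref{P}. A ray \eqref{D} would satisfy $\|x\|_1\le2\eta'R\le1/4$, which contradicts $c_\eps^\top x=-1$. Hence \eqref{O} is returned, and for the enlarged system $b^\top y\le y^\top Ax^\star\le c^\top x^\star+\eta'R$.
\end{proof}

\subsection{Extensive-form games}\label{sec:games}

Consider a two-player zero-sum game with perfect recall, with $S$ nodes and payoffs to player~1 in $[0,1]$, in which each player moves at most $D\ge1$ times in any play. Smoothing methods need $O(1/\delta)$ traversals of the tree, multiplied by a factor that can grow polynomially with its size~\cite{kroer}. Sampling methods need a number of plays nearly linear in the number of action sequences, but proportional to $1/\delta^2$~\cite{bai,fiegel}. The next result combines nearly linear dependence on the size with the rate $1/\delta$.

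\begin{cor}\label{cor:games}
For $\delta\in(0,1)$, strategies with duality gap at most $\delta$ can be computed deterministically in $\widetilde O(SD/\delta)$ operations.
\end{cor}

\begin{proof}
We use the sequence form~\cite{kms}. An information set $I$ has a parent sequence $\pi(I)$, and a realization plan is a vector $x\ge0$ with $x_\emptyset=1$ and $\sum_ax_{Ia}=x_{\pi(I)}$. The value is $V=\max_x\min_yx^\top Gy\in[0,1]$, where $G$ has at most $S$ nonzero entries, all in $[0,1]$.

For a sequence $s$ of player~2, let $|s|$ be its length and $J(s)$ its last information set, with a new index $J(\emptyset):=0$. Maximize $w_0$ over $x,w\ge0$ subject to
\begin{equation}\label{eq:game}
x_\emptyset\le1,\qquad \sum_ax_{Ia}\le x_{\pi(I)},\qquad w_{J(s)}\le(G^\top x)_s+\sum_{J:\pi(J)=s}w_J.
\end{equation}
Here $I$ and $J$ range over the information sets of players~1 and~2. An optimal plan, with $w$ defined by backward induction, is feasible, has $w_0=V$, and has entries at most $1$. Apply Corollary~\ref{cor:opt} with
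\[
R=O(S),\qquad \eps:=\frac{\delta}{20(D+1)},\qquad \eta:=\frac{\delta}{20(D+2)S}.
\]
The output satisfies $(1+\eps)w_0\ge V-\eta$. With $\theta:=(1+\eps)/(1-\eps)$, each left-hand side in \eqref{eq:game} is at most $\theta$ times its right-hand side, plus $2\eta$.

Let $\hat x$ be the plan that chooses action $a$ at $I$ with probability proportional to $x_{Ia}$, and arbitrarily if these entries vanish. Induction on sequence length gives $x\le\theta^{D+1}(\hat x+2(D+1)\eta\one)$. For a plan $y$ of player~2, multiply the approximate constraint for $s$ by $\theta^{|s|}y_s$ and sum over $s$. All $w_J$ with $J\ne0$ cancel, leaving
\begin{equation}\label{eq:value}
w_0\le\theta^{D+1}(x^\top Gy+2S\eta)\le\theta^{2D+2}\bigl(\hat x^\top Gy+2(D+2)S\eta\bigr).
\end{equation}
Since $\theta^{-(2D+2)}/(1+\eps)\ge1-5(D+1)\eps$, we conclude that $\hat x^\top Gy\ge V-\delta/2$ for every $y$. To obtain a strategy for player~2, exchange the players and replace each payoff by one minus that payoff.
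\end{proof}

\section{Parallel Complexity}

The work in Theorem~\ref{thm:main} equals that of about $1/\eps$ matrix-vector products, but its ticks are sequential. We now give a method built from full products, as on a GPU (Section~\ref{sec:sync}), and show that such a method is unlikely to match that work bound (Section~\ref{sec:hard}).

\subsection{A synchronous method}\label{sec:sync}

The method again only increases $z$. Each increment solves a regularized HSD system in a diagonal metric derived from the Pock--Chambolle scaling~\cite{pc} at the current point.

\begin{thm}[Matrix-vector products]\label{thm:sync}
An $(\eps,\eta)$-outcome can be computed deterministically with
\[
O\Bigl(\frac{\sqrt{m+n}}{\eps}\log^3\frac{m+n}{\eps\eta}\Bigr)
\]
products with $A$, $|A|$, and their transposes, and $O(1)$ vector operations per product.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:embed}, it suffices to find an $(\alpha,T)$-solution with $O(\sqrt N\ell^3/\alpha)$ products with $Q$ and $|Q|$, where $\ell:=\log(3NT/\alpha)$. Put $a:=1/(4\sqrt N)$ and $\omega:=\alpha/(C\ell)$ for a large absolute constant $C$.

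Start from $z=\one$ and $\mu=1$. In each outer iteration, define $g_j:=\mu/z_j$ and the diagonal matrix $P$ with $P_{jj}:=\omega d_j(z)/z_j+\mu/(2z_j^2)$. Find $w\ge0$ with
\begin{equation}\label{eq:sub}
(Q+P)w\ge g/2,\qquad w^\top Pw\le8\mu N,
\end{equation}
and replace $(z,\mu)$ by $(z+aw,(1+a/2)\mu)$. Stop when $\mu\ge(N+1)^3T^2$, which takes $O(\sqrt N\ell)$ outer iterations.

\emph{Correctness.}
The second inequality in \eqref{eq:sub} gives $\xi_j:=aw_j/z_j\in[0,1]$. It also gives $w_j^2/z_j\le8\mu N/\omega$, so $\sqrt{z_j}$ increases by at most $\sqrt{\mu/\omega}$ per iteration. Thus $\log z_j=O(\ell+\log C)$ throughout, and $2\omega\log z_j\le\alpha$ when $C$ is large.

We claim the invariant
\begin{equation}\label{eq:syncinv}
(Qz)_j+N+2\omega d_j(z)\log z_j\ge\mu/z_j.
\end{equation}
It holds initially. Since $d_j$ is nondecreasing, $\log z_j\ge0$, and $2\log(1+\xi_j)\ge\xi_j$, an iteration changes its left-hand side by at least
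\[
a(Qw)_j+\omega d_j\xi_j\ge\frac{\mu}{z_j}\cdot\frac{a-\xi_j}{2}.
\]
The invariant is preserved because $(1+a/2)/(1+\xi_j)\le1+a/2-\xi_j/2$.

At termination, \eqref{eq:syncinv} gives $Qz+\alpha|Q|z\ge-(N+1)\one$ and $\mu/z_j\le(N+1)d_j$. Hence $z_jd_j\ge(N+1)^2T^2$, and $z/(N+1)$ is an $(\alpha,T)$-solution.

\emph{Solving \eqref{eq:sub}.}
The map $w\mapsto(Q+P)w-g$ is strongly monotone, so its complementarity problem on $w\ge0$ has a unique solution $w^\star$. It satisfies $(Q+P)w^\star\ge g$ and $w^{\star\top}Pw^\star=g^\top w^\star$. By Cauchy--Schwarz, $w^{\star\top}Pw^\star\le g^\top P^{-1}g\le2\mu N$.

For any vectors $r,s$, Cauchy--Schwarz also gives
\[
|r^\top Qs|\le\Bigl(\sum_j\frac{(|Q|z)_j}{z_j}r_j^2\Bigr)^{1/2}\Bigl(\sum_j\frac{(|Q|z)_j}{z_j}s_j^2\Bigr)^{1/2},
\]
so $\|P^{-1/2}QP^{-1/2}\|_2\le1/\omega$. In the variables $P^{1/2}w$, the map is therefore $1$-strongly monotone and $(1+1/\omega)$-Lipschitz. For a $1$-strongly monotone, $\beta$-Lipschitz map, the projected extragradient method with step $1/(2\beta)$ halves the distance to the solution every $O(\beta)$ iterations~\cite{tseng}.

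A point $w\ge0$ satisfies \eqref{eq:sub} as soon as
\[
\|P^{1/2}(w-w^\star)\|_2\le\min\Bigl\{\sqrt{2\mu N},\ \min_j\frac{g_j}{2\sqrt{P_{jj}}\,(1+1/\omega)}\Bigr\}.
\]
The numbers $\mu$, $z_j$, $d_j$, and $1/\omega$ all lie in $[1,e^{O(\ell)}]$. Starting from $w=0$, this accuracy is reached in $O(\ell/\omega)=O(\ell^2/\alpha)$ iterations.
\end{proof}

\subsection{A barrier to polylogarithmic depth}\label{sec:hard}

We use the following theorem of Feige and Kilian~\cite{fk}. Every language in $\mathsf{EXP}$ has a randomized polynomial-time referee that exchanges private messages with two competing provers. Under optimal play, the referee accepts members with probability at least $2/3$ and nonmembers with probability at most $1/3$.

\begin{prop}\label{prop:hard}
Suppose that a deterministic algorithm computes an $(\eps,\eta)$-outcome for every rational LP of bit length $s$, using workspace polynomial in $\log(s/\eta)$ and $1/\eps$. Then $\mathsf{EXP}=\mathsf{PSPACE}$.
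\end{prop}

\begin{proof}
On an input of length $k$, the refereed game has perfect recall, $2^{k^{O(1)}}$ nodes, and depth $k^{O(1)}$. Each coefficient of \eqref{eq:game} can be computed in polynomial space by enumerating the referee's coins.

Carry out the reductions of Corollaries~\ref{cor:opt} and~\ref{cor:games} with $\delta=1/10$, using the assumed algorithm. Then $1/\eps$ and $\log(s/\eta)$ are polynomial in $k$, so the algorithm runs in polynomial space if its input bits are recomputed on demand. By \eqref{eq:value} and $(1+\eps)w_0\ge V-\eta$, its output satisfies $|w_0-V|\le1/10$. Comparing $w_0$ with $1/2$ decides the language.
\end{proof}

Uniform circuits of bounded fan-in can be evaluated in space polynomial in their depth~\cite{borodin}. Hence, unless $\mathsf{EXP}=\mathsf{PSPACE}$, no deterministic finite-precision method reaches an outcome on every LP in $\operatorname{poly}(\log(s/\eta),1/\eps)$ rounds of matrix-vector products, coordinatewise arithmetic, and reductions. This includes PDHG with any restart or rescaling rule built from those operations.

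\section{Conclusion}

We showed that every LP in nonnegative variables can be solved to componentwise accuracy $\eps$, with a conclusive outcome, in time nearly linear in its size and in $1/\eps$. The HSD embedding contributes in two ways. Homogeneity permits a trajectory that only increases, which limits the work charged to each nonzero, and skew-symmetry keeps all relative violations small along that trajectory.

Two questions remain open. The first is whether the same guarantee holds with $|A||x|$ for free variables in equality constraints, where splitting the variables is insufficient. The second is the true number of synchronous rounds, which for fixed $\eps$ we have bounded only by about $\sqrt{m+n}$.

\end{document}
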